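# Tight bounds for load balancing by pairwise exchanges on the complete graph

Claude

*Autonomous unpublished manuscript*

Abstract— **A simple way to lower the energy bill of a cloud is to let pairs of clusters trade load until their marginal costs agree. We determine the worst-case speed of this method for $N$ clusters with strictly convex, differentiable costs, when every pair trades once per round in an arbitrary order. Suppose that the second derivative of each individual cost varies by a factor of at most $\rho$. Then halving the excess cost takes $\Theta(N\min\{\sqrt\rho,N\})$ rounds in the worst case. This is $\Theta(N)$ for quadratic costs and $\Theta(N^2)$ when the curvature is unrestricted. For prime $N$, the ordinary round-robin tournament is already a worst order for the unrestricted class, up to a constant factor. We also show that trading only a fixed fraction of the equalizing amount is much faster. With unrestricted curvature, the best fraction needs $N^{2/3}$ rounds, up to logarithmic factors.**

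## I. Introduction

A demand that is split among server clusters with convex energy costs is served most cheaply when all clusters have the same marginal cost. Stanojevic and Shorten [14] built two decentralized algorithms for dynamic speed scaling on this fact. In the asynchronous one, A-IDC, each link is used once per time interval, at an unspecified moment. Its two endpoints estimate, by a Newton step, the transfer that would equalize their marginal costs. They then carry out a fraction $\eta\le1$ of it. Theorem 2 of [14] asserts convergence but gives no rate.

We ask how good a guarantee this design can have under the most favorable conditions. We let every cluster talk to every other, and we let each pair compute its equalizing transfer exactly. Only the order of the updates remains uncontrolled. The order turns out to be expensive, and much more so for nonquadratic costs than a linearized analysis would suggest.

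### A. Problem formulation

There are $N\ge2$ nodes. Node $i$ carries a load $D_i$ at a cost $h_i(D_i)$, and the problem is

$$\min_{\sum_i D_i=D} V(\mathbf D),\qquad V(\mathbf D)=\sum_{i=1}^N h_i(D_i).$$

Throughout, $h_i$ is strictly convex and differentiable on an open interval, and $h_i'$ maps that interval onto $\mathbb R$. The barrier costs of [14] are of this kind. We call $q_i=h_i'(D_i)$ the *price* of node $i$ and put $g_i=(h_i')^{-1}$. The *excess cost* is $E(\mathbf D)=V(\mathbf D)-V^*$, where $V^*$ is the optimal value.

Suppose that $q_i\ge q_j$, and let $\beta\ge0$ solve

$$h_i'(D_i-\beta)=h_j'(D_j+\beta).$$

An *exchange* with gain $\eta\in(0,1]$ moves load $\eta\beta$ from the *giver* $i$ to the *receiver* $j$. It is *exact* if $\eta=1$. An exchange never raises $V$ and never reverses the order of the two prices. In particular, all prices stay within their initial range. A *round* consists of one exchange for each of the $\binom N2$ pairs, in any order.

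An instance has *curvature ratio* at most $\rho$ if each $h_i$ is $C^2$ and satisfies

$$\mu_i\le h_i''\le\rho\mu_i$$

on the loads whose prices lie in the initial range. The numbers $\mu_i>0$ are arbitrary, so clusters may differ in size by any factor. All quadratic instances have $\rho=1$. The value $\rho=\infty$ means that no condition is imposed.

Let $T(N,\rho,\eta)$ be the least number of rounds that is guaranteed to halve $E$, over all such instances, all starting points and all sequences of orders. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

*Comment 1:* On quadratic costs the Newton step is exact, and the gain prescribed in [14] equals one. Our results for $\rho=\eta=1$ therefore describe A-IDC itself. For other costs they describe the exact transfer that A-IDC approximates.

### B. Our contributions

- We prove that $T(N,\rho,1)=\Theta(N\min\{\sqrt\rho,N\})$ for all $N$ and $\rho$ (Theorem 1). The lower bound uses smooth costs and the same order in every round. With unrestricted curvature it amounts to $\Theta(N^4)$ exchanges, whereas $O(N^2)$ random exchanges suffice in expectation.
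- For prime $N$, we obtain the $\Omega(N^2)$ bound with the standard round-robin tournament as the order (Theorem 2).
- With unrestricted curvature, we show that no constant gain in $(0,1]$ beats $c(N/\ln N)^{2/3}$ rounds, and that a suitable gain achieves $C(N^2\ln N)^{1/3}$ (Theorem 3).

For the lower bounds we first draw an almost periodic motion of the loads, and then choose costs that make the algorithm follow it. For the curvature-free upper bounds we use the fact that exchanges are unchanged by an increasing reparametrization of prices. This lets us fit the price scale to the instance.

### C. Related work

Allocation by local comparison of marginal costs goes back to Ho, Servi and Suri [5]. Rates for such methods appear in [4], [17]. The exact exchange is the Pairwise Equalizing algorithm of Lu, Tang, Regier and Bow [7], written in dual variables. They prove asymptotic convergence, and we use their expression for the cost saved by one exchange.

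Exchanges are also two-coordinate descent steps. Rates are known for random pairs [9], greedy pairs [13] and almost cyclic orders [3], [6]. These rates involve smoothness or growth constants, and they do not determine the worst case over orders. For periodic averaging, the order does not affect the asymptotic rate on a tree [1]. Lower bounds for averaging on a path are given in [10].

The closest lower bound is that of Sun and Ye [15], who separate cyclic from random coordinate descent on quadratics. Sun and Hong [16] obtain weaker bounds for cyclic descent on general convex functions than on quadratics, and ask whether the difference is real. Their setting is different from ours, in which we prove that there is a gap of order $N$. We know of no earlier tight bound for nonquadratic pairwise exchanges under worst-case orders.

Several ingredients are borrowed. Proposition 2 is a network version of the familiar slow example of projections onto equally spaced lines in the plane; see [12], and see [11] for the use of under-relaxation in cyclic projections. Our schedules imitate counter-current heat exchange [8]. Lemma 1 is a case of the principle that monotone conservative maps are nonexpansive in $\ell_1$ [2].

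## II. Load balancing with bounded curvature ratio

We begin with an upper bound and two quadratic examples.

*Proposition 1:* If the curvature ratio is at most $\rho<\infty$, every round of exact exchanges multiplies $E$ by at most

$$1-\frac1{(N-1)\sqrt\rho}.$$

*Proof:* Let $B_i(x,y)=h_i(x)-h_i(y)-h_i'(y)(x-y)$. An exact exchange ends with equal prices, so it lowers $V$ by the sum of $B(\text{old load},\text{new load})$ over its two nodes.

Let $x_0,\dots,x_{N-1}$ be the successive loads of node $i$ in the round. Put $b_k=B_i(x_{k-1},x_k)$ and $L_i=\sum_k b_k$. The round lowers $V$ by $\sum_iL_i$. The curvature bounds give

$$|x_{k-1}-x_k|\le\sqrt{2b_k/\mu_i},\qquad |h_i'(x_{k-1})-h_i'(x_k)|\le\sqrt{2\rho\mu_ib_k}.$$

Hence, for every $n\le N-1$,

$$\begin{aligned}B_i(x_0,x_n)&=\sum_{k\le n}b_k+\sum_{k<l\le n}(x_{k-1}-x_k)\big(h_i'(x_{l-1})-h_i'(x_l)\big)\\&\le\sqrt\rho\,\Big(\sum_{k\le n}\sqrt{b_k}\Big)^2\le(N-1)\sqrt\rho\,L_i.\end{aligned}\tag{1}$$

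For each node, consider the interval between its lowest and highest price in the round. Any two of these intervals meet, because the two nodes have equal prices after their exchange. So all of them contain a common point $p$. Then $g_i(p)$ lies between $x_0$ and some $x_n$. Since $B_i(x_0,y)$ grows as $y$ moves away from $x_0$, the bound (1) also holds for $B_i(x_0,g_i(p))$.

Finally, convexity gives $V^*\ge\sum_i[h_i(g_i(p))+p(D_i-g_i(p))]$. At the start of the round we therefore have

$$E\le\sum_iB_i(D_i,g_i(p))\le(N-1)\sqrt\rho\,\sum_iL_i.\qquad\blacksquare$$

The *tournament order* identifies the nodes with $\mathbb Z_N$. In stage $s=1,2,\dots$ it performs the disjoint exchanges $\{i,j\}$ with $i\ne j$ and $i+j\equiv s\pmod N$. Each block of $N$ stages is one round.

*Proposition 2:* Let $h_i(x)=x^2/2$ and $D_i(0)=\cos(2\pi i/N)$. Then $t$ rounds of exact exchanges in the tournament order multiply $E$ by $\cos^{2Nt}(\pi/N)$. In particular, $T(N,1,1)\ge N/(2\pi^2)$.

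*Proof:* Put $v_i^s=\cos(\pi(2i-s)/N)$. Stage $s+1$ averages the entries $i$ and $s+1-i$, and

$$\tfrac12\big(v_i^s+v^s_{s+1-i}\big)=\cos(\pi/N)\,v_i^{s+1}.$$

We have $v^N=-v^0$, and the optimal load vector is zero. This gives the stated factor, which is at least $1-\pi^2t/N$. ∎

*Proposition 3:* $T(N,1,\eta)\ge1/(4\eta)$. If even one pair is left out of the rounds, no number of rounds halves $E$ on all quadratic instances.

*Proof:* Take $h_1=h_2=x^2/2$ and $h_i=x^2/(2\omega)$ for $i\ge3$. Start from $(1,-1,0,\dots,0)$, where $E=1$. Prices stay in $[-1,1]$, so an exchange involving a node $i\ge3$ moves at most $2\omega$. Fix $t$ and let $\omega\to0$. After $t$ rounds, $D_1-D_2$ tends to $2(1-\eta)^t$, or to $2$ if the pair $\{1,2\}$ is left out. Both claims follow from $E\ge(D_1-D_2)^2/4$ and $(1-\eta)^{2t}\ge1-2\eta t$. ∎

Thus the complete graph is the only network on which a guarantee can be independent of the cluster sizes.

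## III. Load balancing with general convex costs

### A. Ladder schedules

Our lower bounds rest on the following stability property.

*Lemma 1:* An exchange with any gain $\eta\in(0,1]$ is nonexpansive in the $\ell_1$ norm of the loads.

*Proof:* The two outputs of an exact exchange are nondecreasing functions of $s=D_i+D_j$, and they add up to $s$. The $\ell_1$ distance between two output pairs is therefore $|s-s'|$, which is at most the distance between the inputs. An exchange with gain $\eta$ is a convex combination of the exact exchange and the identity. ∎

It thus suffices to find a point that is far from optimal and is barely moved by one period of the schedule. We arrange for nodes to climb and descend a ladder of load levels. At each rung, a descending node hands one unit of load to an ascending node.

Let $K\ge64$ and $m\ge2$ be integers, and consider a schedule with a period of one or two rounds. Designate some of its exchanges as *active*. Give each active exchange a *rung* in $\{1,\dots,K\}$ and a *label* in $\{1,\dots,2m\}$. Call one of its participants *ascending* and the other *descending*. The result is a *$(K,m)$-ladder* if the following conditions hold.

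- **(L1)** Each node either has no active exchanges, or in each period, read cyclically, ascends at rungs $1,\dots,K$ and then descends at rungs $K,\dots,1$. A node *rests* between the end of a descent and its next ascent. A node with no active exchanges always rests. Every inactive exchange joins two resting nodes.
- **(L2)** Each node with active exchanges is *regular* or *special*. For a regular node, the ascending label exceeds the descending label at every rung. For a special node it is smaller at every rung. At most $N/m$ nodes are special.
- **(L3)** The *height* of a node is the rung of its most recent active exchange, read cyclically, or zero if it has none. At the start of the period, at least $N/18$ nodes have height at least $3K/4$, and at least $N/18$ have height at most $K/4$.

The labels will be small price offsets. They give a regular node a nearly flat piece of marginal cost at each rung, which it fills on the way up and empties on the way down.

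*Lemma 2:* For every $(K,m)$-ladder there are $C^\infty$ costs on $\mathbb R$ with $1\le h_i''\le12m^2$, and a starting point, for which exact exchanges need at least $Km/11520$ periods to halve $E$.

*Proof:* **Step 1: the costs.** Put $R=4m$. Assign the price $Rk+\lambda$ to an active exchange with rung $k$ and label $\lambda$. A node without active exchanges gets $h_i'(x)=Rx$. For any other node, put

$$\sigma_i=\begin{cases}-1+1/m&\text{if $i$ is regular,}\\ 1/2&\text{if $i$ is special.}\end{cases}$$

Let $u_{ik}$ and $d_{ik}$ be the prices of its ascending and descending exchanges at rung $k$. For $1\le k\le K$, prescribe

$$h_i'(k)=u_{ik},\qquad h_i'(k+\sigma_i)=d_{ik},\tag{2}$$

together with $h_i'(0)=0$ and $h_i'(K+2)=R(K+2)$.

By (L2), the slopes between consecutive prescribed points are as follows.

- For a regular node, the interval $[k+\sigma_i,k]$ has length in $[1/2,1)$ and rise in $[1,2m]$. The interval $[k-1,k+\sigma_i]$ has length $1/m$ and rise in $[2m,6m]$.
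- For a special node, the intervals up to $K+1/2$ have length $1/2$ or $1$ and rise in $[1,6m]$.
- In both cases, the last interval has length $3/2$ or $2$ and rise in $[6m,8m]$.

So every slope lies in $[1,6m^2]$. On an interval with slope $s$, set $h_i''=1+(s-1)w$. Here $w$ is a smooth function with values in $[0,2]$ and mean one that vanishes near the endpoints. Outside $[0,K+2]$, set $h_i''=1$. The resulting costs are smooth, take the prescribed values, and have $1\le h_i''\le12m^2$. Monotonicity gives

$$0\le h_i'(x)\le2RK,\qquad|h_i'(x)-Rx|\le2R\qquad(0\le x\le K+2).\tag{3}$$

**Step 2: a forced periodic orbit.** Give each resting node load $0$. Give node $i$ load $k$ after it ascends at rung $k$, and load $k+\sigma_i$ after it descends at rung $k$. To close the cycle, add $1+\sigma_i$ from outside immediately after its ascent ends. Remove the same amount immediately after its descent ends.

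In every active exchange the ascending node now gains one unit and the descending node loses one. By (2), they finish at the same price, so the exchange is exact. Inactive exchanges join two nodes of price zero and change nothing. The orbit therefore follows the algorithm, apart from the outside corrections. In one period these have total absolute size

$$\delta\le N\cdot\frac2m+\frac Nm\cdot3=\frac{5N}m.$$

Let $\mathbf X$ be the state of this orbit at the start of the period, and let $F$ be the map of one period without corrections. Lemma 1 gives $\|F\mathbf X-\mathbf X\|_1\le\delta$. Applying it again gives $\|F^t\mathbf X-\mathbf X\|_1\le t\delta$.

By (3), every price at $\mathbf X$ is within $RK$ of the constant $RK$. The vectors $F^t\mathbf X$ and $\mathbf X$ have the same sum, so convexity yields

$$E(F^t\mathbf X)\ge E(\mathbf X)-RKt\delta.\tag{4}$$

**Step 3: the initial excess.** Each $X_i$ lies in $[0,K+2]$ and is within $2$ of the height of node $i$. Use (L3) to form at least $N/18$ disjoint pairs, each with one high and one low node. In each pair, move load $K/8$ from the high node to the low one. By (3), throughout this move their prices differ by at least

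$$R(5K/8-4)-R(3K/8+4)\ge RK/8.$$

Therefore

$$E(\mathbf X)\ge NRK^2/1152.\tag{5}$$

By (4) and (5), $t$ periods remove at most a fraction $5760\,t/(Km)$ of the excess cost. ∎

Next we show that ladders exist over the whole range of parameters.

*Lemma 3:* Let $K\ge64$, let $m\ge2$ divide $K$, and let $18K\le N\le36K$. Then there is a $(K,m)$-ladder whose period is one round.

*Proof:* Put $n=9K$. Take $2n$ nodes $P_u,Q_u$, with indices read modulo $n$. The other nodes always rest. Write $[u]\in\{0,\dots,m-1\}$ for the residue of $u$ modulo $m$, and define

$$\pi_P(u)=u-[u]+3K+[1-u],\qquad\pi_Q(u)=u-[u]+3K+[-u].$$

Both maps permute $\mathbb Z$, commute with the shift by $n$, and satisfy $2K<\pi(u)-u<4K$. Modulo $m$ we have $\pi_P(u)\equiv1-u$ and $\pi_Q(u)\equiv-u$.

For every integer $u$ and every $k\in\{1,\dots,K\}$, schedule two active exchanges of rung $k$ at time $2u+k$:

- $P_u$ ascends and $Q_v$ descends, where $\pi_Q(v)=u+k$. The label is $2[u]+1$.
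- $Q_u$ ascends and $P_v$ descends, where $\pi_P(v)=u+k$. The label is $2[v-1]+2$.

This pattern has period $2n=18K$ in time. The round is the time interval $(0,18K]$.

A node with index $u$ ascends at times $2u+1,\dots,2u+K$. It descends at rung $k$ at time $2\pi(u)-k$, which lies in $(2u+3K,2u+8K)$. Its rungs thus occur in the order required by (L1), and simultaneous exchanges are disjoint.

In an active exchange, the ascending index minus the descending index lies in $(K,4K)$. The intervals $(K,4K)$ and $(-4K,-K)$ are shorter than $n$ and disjoint modulo $n$. So no pair has two active exchanges in one period.

A node with index $u$ rests throughout $[2u+8K,2u+18K]$, which is more than half of the period. Any two nodes therefore rest together at some time. For each pair with no active exchange, insert an inactive one at such a time. Each pair now occurs exactly once per period, and (L1) holds.

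At every rung, $P_u$ has ascending label $2[u]+1$ and descending label $2[u-1]+2$. It is regular if $[u]\ne0$ and special otherwise. At rung $k$, the node $Q_u$ has ascending label $2[-u-k]+2$ and descending label $2[-u-k]+1$, so it is regular. There are $n/m\le N/m$ special nodes, which gives (L2).

At time zero, the nodes with $-3K/2\le u\le-K/2$ have height $K$. Those with $-9K\le u\le-4K$ have height one. Each set contains at least $2K\ge N/18$ nodes, which gives (L3). ∎

### B. Exact exchanges

*Theorem 1:* For all $N\ge2$ and $1\le\rho\le\infty$,

$$cN\min\{\sqrt\rho,N\}\le T(N,\rho,1)\le CN\min\{\sqrt\rho,N\}.$$

The lower bound holds with $C^\infty$ costs and the same order in every round.

*Proof:* Let $s=\min\{\sqrt\rho,N\}$. If $s<2304$, the lower bound follows from Proposition 2. Otherwise put $m=\lfloor s/18\rfloor$, and let $K$ be the largest multiple of $m$ that is at most $N/18$. Then $K\ge N/36\ge64$ and $12m^2\le\rho$. Lemmas 2 and 3 give $T\ge Km/11520\ge cNs$.

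Proposition 1 gives $T\le CN\sqrt\rho$. The bound $T(N,\infty,1)\le CN^2$ is proved in Appendix A. ∎

The order in Lemma 3 was designed to be slow. When the curvature ratio is of order $N^2$, a standard order is just as slow.

*Theorem 2:* For every prime $N$ there are $C^\infty$ costs with curvature ratio at most $12N^2$, and a starting point, for which exact exchanges in the tournament order need at least $cN^2$ rounds to halve $E$.

*Proof:* We may assume that $N\ge67$. We show that two rounds of the tournament form an $(N-1,N)$-ladder in which every exchange is active.

Define the phase of node $j$ in stage $s$ as $s-2j$ modulo $2N$. A node of phase $0$ or $N$ sits out. For $1\le k\le N-1$, a node $j$ of phase $k$ meets the node $j+k$, whose phase is $-k$. Declare that $j$ ascends and $j+k$ descends at rung $k$. Each stage raises every phase by one, so (L1) holds.

Give this exchange the label $1+(jk^{-1}\bmod N)$, where the inverse is taken modulo $N$. At rung $k$, node $j$ descends against $j-k$, with label $1+((jk^{-1}-1)\bmod N)$. So node $0$ is special and all other nodes are regular, which is (L2).

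At the start of a period, the phases are the even residues modulo $2N$. Every even number in $[2,N-1]$ is then the height of at least two nodes, which gives (L3). Lemma 2 completes the proof. ∎

### C. Damped exchanges

The exact transfer saves the most in a single exchange. Over many rounds, however, a much smaller transfer has a better guarantee.

*Theorem 3:* For all $N\ge2$,

$$T(N,\infty,\eta)\ge c\left(\frac1\eta+\frac{\eta^2N^2}{\ln^2N}\right)\qquad(0<\eta\le1),\tag{6}$$

$$T(N,\infty,\eta)\le C\left(\frac1\eta+\eta^2N^2\ln N\right)\qquad(0<\eta\le\tfrac12).\tag{7}$$

Consequently,

$$c\,(N/\ln N)^{2/3}\le\inf_{0<\eta\le1}T(N,\infty,\eta)\le C\,(N^2\ln N)^{1/3}.$$

*Proof:* Proposition 3 gives the first term of (6). For the second, we imitate one exact exchange by many damped ones. Put $J=\lceil2\ln N/\eta\rceil$ and $N'=\lfloor N/J\rfloor$, so that $(1-\eta)^J\le N^{-2}$. If $N'<2304$, the second term of (6) is bounded and there is nothing to prove.

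Otherwise, apply Lemmas 2 and 3 to $N'$ nodes with $K=m=\lfloor N'/18\rfloor$. Replace each node by $J$ copies with the same cost and load. Replace each exchange by a block of $J$ perfect matchings that together cover the $J^2$ pairs of copies. Let copies of the same node meet at the start of the round. Give each leftover node load $0$ and marginal cost $Rx$, and let it meet every other node between blocks, while that node rests. Every pair now occurs once per round.

Follow the forced orbit of Lemma 2, with all copies of a node moving together. Only the active blocks move any load. Within such a block, each matching multiplies the remaining equalizing transfer by $1-\eta$. So the block ends with each of its $2J$ loads within $N^{-2}$ of the prescribed value. We count this difference as a further outside correction. There are at most $N'K$ active blocks per round, and therefore

$$\delta\le J\left(\frac{5N'}m+\frac{2N'K}{N^2}\right)\le\frac{7JN'}m.$$

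Inequality (4) still holds, by Lemma 1, and (5) becomes $E(\mathbf X)\ge JN'RK^2/1152$. Halving $E$ thus takes at least $cKm$ rounds, which proves (6).

The bound (7) is proved in Appendix B. For the last display, use $1/\eta+\eta^2a^2\ge a^{2/3}$ in (6), and take $\eta=\min\{1/2,(N^2\ln N)^{-1/3}\}$ in (7). ∎

## IV. Implementation issues

*Comment 2:* Translating the argument of each $h_i$ does not change the dynamics. Our slow examples can therefore start from the uniform split $D_i=D/N$ and keep all loads positive. Barriers can be attached outside the initial price range without affecting them. The marginal costs in Lemma 2 are smoothed staircases, however. We do not claim the same lower bounds for cubic power curves.

*Comment 3:* Random pairs avoid the slowdown. By Lemma 4 and inequality (8) in the Appendix, one exact exchange on a uniformly random pair lowers $E$ by at least $E/\binom N2$ in expectation. So $\binom N2$ independent random exchanges halve the expected excess cost on every instance.

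*Comment 4:* Theorems 1–3 concern the time needed to collect the first half of the available saving. For $C^2$ costs with $h_i''>0$, the curvature ratio on the current price range tends to one. Proposition 1 then shows that exact exchanges eventually need only $O(N)$ rounds per halving. The $N^2$ behavior is thus a transient, which linearization at the optimum cannot detect.

## V. Conclusions

On the complete graph, exact pairwise equalization needs $\Theta(N\min\{\sqrt\rho,N\})$ rounds to halve the excess cost under the worst order. With unrestricted curvature, the best constant gain reduces $N^2$ to $N^{2/3}$, up to logarithmic factors. Our bounds for that best gain differ by a factor $\ln N$, and closing this gap is open. The lower bounds also leave open what can be achieved by gains that depend on the state, or by nodes that remember earlier exchanges.

## Appendix

### Appendix A: Proof of the bound $CN^2$ in Theorem 1

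We first slice the excess cost into price levels. For $p\in\mathbb R$, define the surplus and the deficit of node $i$ by

$$x_i=(D_i-g_i(p))_+,\qquad z_i=(g_i(p)-D_i)_+.$$

Put $S=\sum_ix_i$, $S'=\sum_iz_i$ and $\Phi_p=\min\{S,S'\}$.

*Lemma 4:* We have $E=\int_{\mathbb R}\Phi_p\,dp$. An exchange from $i$ to $j$ lowers $S$ and $S'$ by the same amount $a\ge\eta\min\{x_i,z_j\}$.

*Proof:* Let $q^*$ be the common price at the optimum. Since the total load is fixed,

$$E=\sum_i\int_{g_i(q^*)}^{D_i}(h_i'(u)-q^*)\,du=\int_{q^*}^\infty S\,dp+\int_{-\infty}^{q^*}S'\,dp.$$

The second equality is Fubini's theorem. The difference $S-S'=D-\sum_ig_i(p)$ has the sign of $q^*-p$, which proves the formula.

An exchange leaves $S-S'$ unchanged. If the receiver ends above price $p$, so does the giver, and $S$ falls by $z_j$. Otherwise $S$ falls by $\min\{\eta\beta,x_i\}$. In both cases $a=\min\{\eta\beta,x_i,z_j\}$. Finally, $\beta\ge\min\{x_i,z_j\}$, because moving that amount does not reverse the two prices. ∎

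We will also use the following consequence of subadditivity, valid for nonnegative numbers:

$$\sum_{i,j}\min\{x_i,z_j\}\ge\min\Big\{\sum_ix_i,\sum_jz_j\Big\}.\tag{8}$$

By Lemma 4, it suffices to bound the halving time of $\Phi_p$ uniformly in $p$. Steps 1–3 below hold for every $\eta\in(0,1]$.

**Step 1: sorting the rounds.** Fix $p$, and let $S_0,S_0',\Phi_0$ be the initial values. Suppose that $\Phi_p>\Phi_0/2$ after $t$ rounds. During these rounds, $S$ and $S'$ stay above half of their initial values.

Within one round, let $\underline x_i$ and $\underline z_i$ be the minima of $x_i$ and $z_i$. Suppose that $\sum\underline x_i\ge S_0/4$ and $\sum\underline z_i\ge S_0'/4$. Then Lemma 4 and (8) show that the round lowers $\Phi_p$ by at least $\eta\Phi_0/4$. There are at most $2/\eta$ such rounds.

Call a round *stirred* if $\sum\underline x_i<S_0/4$. The reflection $h_i(u)\mapsto h_i(-u)$ interchanges surpluses and deficits, so a general bound on the number of stirred rounds also covers the remaining case. Choose the unit of load so that $S_0=N$.

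**Step 2: a stirred round moves much surplus.** For an exchange $e$, let $\alpha_e$ be the increase in the receiver's surplus and let $a_e$ be the decrease in $S$. The giver's surplus falls by $\alpha_e+a_e$.

In a stirred round, let $y_i$ be the maximum of $x_i$, and put

$$Y=\sum_i(y_i-\underline x_i),\qquad Z=\sum_i(1+y_i).$$

Then $Y\ge N/4$ and $Z\le5N/4+Y\le6Y$. Also $Y\le\sum_e(2\alpha_e+a_e)$.

At most three rounds have $\sum_ea_e>N/8$, because $S$ loses less than $N/2$ in total. Every other stirred round has $\sum_ea_e\le Y/2$, and hence

$$\sum_e\alpha_e\ge Y/4\ge Z/24.\tag{9}$$

If $H$ bounds the number of rounds satisfying (9) on every instance, then

$$t\le2/\eta+2(H+3).\tag{10}$$

**Step 3: a new price scale.** Let $\psi$ be continuous, bounded and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. Define

$$\varphi(r)=\sum_{l=1}^N\psi\big((g_l(r)-g_l(p))_+\big),\qquad W=\sum_i\int_0^{x_i}\varphi\big(h_i'(g_i(p)+u)\big)\,du.$$

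Every summand of $\varphi$ is nondecreasing, and $0\le W\le N^2\sup\psi$.

Let the exchange $e$ from $i$ to $j$ end with prices $q_i\ge q_j$. It removes surplus $\alpha_e+a_e$ at prices at least $q_i$, and adds surplus $\alpha_e$ at prices at most $q_j$. So it lowers $W$ by an amount

$$w_e\ge\alpha_e\big(\varphi(q_i)-\varphi(q_j)\big)\ge0.\tag{11}$$

**Step 4: exact exchanges.** Let $\eta=1$ and $\psi(u)=u/(1+u)$. Consider an exchange with $\alpha_e>0$ and final price $r$. On $[0,y_i]$ we have $\psi'\ge(1+y_i)^{-2}$.

At distance $u$ above the giver's final load, the $i$-th summand of $\varphi$ shows that the removed integrand is at least $\varphi(r)+u/(1+y_i)^2$. At distance $u$ below the receiver's final load, the added integrand is likewise at most $\varphi(r)-u/(1+y_j)^2$. Integrating gives

$$w_e\ge\frac{\alpha_e^2}2\left(\frac1{(1+y_i)^2}+\frac1{(1+y_j)^2}\right)\ge\frac{\alpha_e^2}{(1+y_i)(1+y_j)}.$$

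Each pair occurs once in the round, so the Cauchy–Schwarz inequality gives

$$\Big(\sum_e\alpha_e\Big)^2\le\frac{Z^2}2\sum_ew_e.$$

A round satisfying (9) therefore lowers $W$ by at least $1/288$. Since $W\le N^2$, we may take $H=288N^2$. By (10), $t\le576N^2+8$. ∎

### Appendix B: Proof of the upper bound in Theorem 3

Let $\eta\le1/2$. Keep Steps 1–3 of Appendix A, now with $\psi(u)=\ln(1+\min\{u,N\})$. Fix a round satisfying (9), and consider only its exchanges with $\alpha_e>0$.

**Step 1: windows.** Let $x_i,x_j$ and $q_i,q_j$ be the surpluses and prices just after an exchange $e$ from $i$ to $j$. The pair's equalizing price $r_e$ satisfies $p<q_j\le r_e\le q_i$. The transfer still needed to reach it is

$$b_e=(1-\eta)\beta\ge\alpha_e/(2\eta).$$

Call $[x_i-b_e,x_i]$ the giver's *window* and $[x_j,x_j+b_e]$ the receiver's window. They correspond to the price intervals $[r_e,q_i]$ and $[q_j,r_e]$. Both windows lie in $[0,x_i+x_j]$.

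Call the participant with the larger $y$ the *owner* $o$ of $e$, breaking ties arbitrarily. Call the other participant the *guest*. Since $x_i+x_j\le\min\{N,2y_o\}$, the increase of $\psi$ across the guest's window is at least

$$\frac{b_e}{1+2y_o}\ge\frac{\alpha_e}{4\eta(1+y_o)}.\tag{12}$$

**Step 2: grouping the exchanges.** Let $M_o$ be the sum of $\alpha_e$ over the exchanges owned by $o$. Call $o$ *heavy* if $M_o\ge(1+y_o)/48$. By (9),

$$\sum_{o\text{ heavy}}M_o\ge Z/48\ge N/48.\tag{13}$$

Fix a heavy owner, and discard its exchanges with $\alpha_e<M_o/(2N)$. The remaining ones have $\sum\alpha_e\ge M_o/2$, and each has

$$b_e\ge\ell:=\frac{1+y_o}{192\eta N}.$$

Cover $[0,y_o]$ by at most $192\eta N+1$ disjoint cells of length $\ell$. Classify the remaining exchanges by whether $o$ gives or receives, and by the cell that contains $x_o$ just after the exchange. There are at most $2(192\eta N+1)$ classes.

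**Step 3: the decrease within one class.** Suppose that $o$ gives in this class. The other case is the same with the price inequalities reversed. Let $q_o^e$ and $q^e$ be the prices of the owner and the guest just after $e$.

Take $e$ and $f$ in the class, possibly equal. Since $b_f\ge\ell$, the bottom of the owner's window for $f$ is at most the top of its window for $e$. This means that $r_f\le q_o^e$. Hence, if $q^f\ge q^e$, the guest's price interval $[q^f,r_f]$ lies inside $[q^e,q_o^e]$.

Different exchanges of $o$ have different guests, and so they involve different summands of $\varphi$. By (11) and (12),

$$w_e\ge\frac{\alpha_e}{4\eta(1+y_o)}\sum_{f:\,q^f\ge q^e}\alpha_f,$$

where $f$ runs over the class. Summing over $e$ shows that the class lowers $W$ by at least

$$\frac{(\sum_e\alpha_e)^2}{8\eta(1+y_o)}.$$

**Step 4: summation.** By the Cauchy–Schwarz inequality over the classes, the exchanges of a heavy owner lower $W$ by at least

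$$\frac{M_o^2}{64\eta(1+y_o)(192\eta N+1)}\ge\frac{M_o}{3072\,\eta\,(192\eta N+1)}.$$

By (13), the round lowers $W$ by at least $cN/(\eta(\eta N+1))$. Since $W\le N^2\ln(N+1)$, we may take $H=C\eta N(\eta N+1)\ln N$.

If $\eta N\ge1$, this is $O(\eta^2N^2\ln N)$. If $\eta N<1$, it is $O(\ln N)$, which is $O(1/\eta)$. Now (10) gives (7). ∎
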